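\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cv}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Qin}{\mc Q_{\mathrm{in}}}
\newcommand{\Qout}{\mc Q_{\mathrm{out}}}

\title{A Short Proof of the Upper Bound Scalability of\\ Batched Codes for Line Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Yang and Wang gave upper bounds on the rates of batched codes in terms of the length of a line network. They assume that the links are discrete memoryless channels over fixed finite alphabets, and that any two inputs of a link have a common output of probability at least $\varepsilon>0$ under both. This paper gives a short, self-contained proof of their theorem under the same assumptions. For any two input distributions, we write a link as a mixture of two channels, one of which maps both distributions to the same output distribution. Convexity then shows that, for inner blocklength $N$, each link loses at least a fraction $\varepsilon^N$ of the information about a batch. This loss also follows from known strong data processing inequalities, and our construction replaces their proofs. The explicit bound that Yang and Wang obtained for packet erasure channels follows for all the channels in their theorem.
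\end{abstract}

\section{Introduction}

When a message is relayed over many noisy links by nodes with little memory, some information is lost at every hop. We consider how fast the communication rate must fall with the number $L$ of hops when a \emph{batched code} is used. In such a code the source forms batches of $M$ symbols from an alphabet $\mc A$. Each batch is relayed on its own, with $N$ uses of every link.

For identical links, Niesen, Fragouli, and Tuninetti~\cite{niesen} showed that with $N$ fixed the rate tends to that of the best zero-error code of length $N$. The convergence is exponential if the relays are also identical. Yang and Wang~\cite{yw} allowed different links and different relays. Their assumption is a uniform version of vanishing zero-error capacity: the alphabets are finite, and any two inputs of a link share an output of probability at least $\varepsilon>0$ under both. Their main result~\cite[Theorem~8]{yw} is summarized in Table~\ref{tab:1}; see also the extended paper~\cite{ywdz}. Their argument represents the links by noise variables, reduces to deterministic relays, and repeatedly halves the set of possible words until a group of links merges all inputs. It then conditions on such a merger occurring somewhere in the network.

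The shortest earlier route that we know uses the strong data processing inequality, which goes back to Ahlswede and G\'acs~\cite{ag}. Cohen et al.~\cite[Theorem~4.1]{cohen} proved that a channel multiplies relative entropy by at most its Dobrushin coefficient. Iterating this along the network, as in Polyanskiy and Wu~\cite[Section~1.2]{pw}, gives the theorem. The work then lies in the cited inequality. Its usual proof establishes a contraction lemma for signed measures and transfers it to relative entropy by an integral representation~\cite[Theorem~3.1]{raginsky}. One can instead reduce to two inputs by the extreme point argument of Ordentlich and Polyanskiy~\cite{op}, and then treat that case. A third option is to contract total variation along the network~\cite{dobrushin}, and convert it to mutual information by a second estimate.

Our proof uses none of these steps. It consists of one explicit splitting of a channel (Lemma~\ref{lem:split}), followed by the convexity of relative entropy and ordinary data processing. Under the assumption above, with link input alphabet $\Qin$, it bounds the rate by
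\begin{equation*}
  \frac{(1-\varepsilon^N)^L}{N}\min\{M\ln|\mc A|,\,N\ln|\Qin|\},
\end{equation*}
and each row of Table~\ref{tab:1} follows by substitution.

The convexity step is standard when the channel has a component that ignores its input. This is Doeblin's condition, and the argument appears in~\cite[Remark~3.2]{raginsky}. It is also the bottleneck idea of~\cite{yw}. The assumption above does not provide such a component. Our observation is that the component only has to confuse \emph{two given distributions}, and that a component of this kind always exists. To build it we pair the positive and negative parts of their difference, a device from the classical proof of total variation contraction~\cite{dobrushin}. We have not found this splitting in the literature. The contribution is the proof, since the bounds themselves can be deduced from~\cite{cohen,pw}.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:erasure} motivates the splitting with packet erasure channels and is not needed for the proof. The whole proof is in Section~\ref{sec:proof}. Section~\ref{sec:explicit} recovers the explicit bound of~\cite{yw}.

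\begin{table}[tb]
  \centering
  \caption{Upper bounds on the rate, for any buffer size, when the alphabets are fixed and finite and all links satisfy~\eqref{eq:hyp} with a fixed $\varepsilon>0$. The constant $\varepsilon'\in(0,1)$ is independent of $L$.}
  \label{tab:1}
  \begin{tabular}{ccc}
    \toprule
    batch size $M$ & inner blocklength $N$ & upper bound \\
    \midrule
    arbitrary & $O(1)$ & $O((1-\varepsilon')^L)$ \\
    $O(1)$ & $\Theta(\ln L)$ & $O(1/\ln L)$ \\
    $\Omega(\ln L)$ & $\Omega(\ln L)$ & $O(1)$ \\
    \bottomrule
  \end{tabular}
\end{table}

\section{Line Networks and Batched Codes}
\label{sec:model}

All alphabets are finite, and logarithms are natural. A channel $V$ is a transition matrix with entries $V(y|u)$. We write $pV$ for its output distribution when the input has distribution $p$.

\subsection{General Description}

We use the model of~\cite{yw}. The network has nodes $v_0,\ldots,v_L$. The link from $v_{\ell-1}$ to $v_\ell$ is a memoryless channel $Q_\ell$ with input alphabet $\Qin$ and output alphabet $\Qout$.

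For a channel $V$, let $\varepsilon_V$ be the largest number such that any two inputs, equal or not, have a common output of probability at least $\varepsilon_V$ under both:
\begin{equation*}
  \varepsilon_V=\min_{u,u'}\,\max_y\,\min\{V(y|u),V(y|u')\}.
\end{equation*}
The assumption on the network is
\begin{equation}\label{eq:hyp}
  \varepsilon_{Q_\ell}\ge\varepsilon>0,\qquad \ell=1,\ldots,L.
\end{equation}
Decreasing $\varepsilon$ preserves~\eqref{eq:hyp}, so we take $\varepsilon<1$. In asymptotic statements, $\varepsilon$ and the alphabets are fixed while $L\to\infty$.

\subsection{Recoding and Capacity}

Let $\cv X\in\mc A^M$ be a batch. Let $\cv U_\ell\in\Qin^N$ and $\cv Y_\ell\in\Qout^N$ be the words sent and received for this batch on link $\ell$. They form a Markov chain
\begin{equation*}
  \cv X\to\cv U_1\to\cv Y_1\to\cv U_2\to\cdots\to\cv U_L\to\cv Y_L.
\end{equation*}
The transition from $\cv U_\ell$ to $\cv Y_\ell$ is the product channel
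\begin{equation*}
  Q_\ell^{\otimes N}(\cv y|\cv u)=\prod_{i=1}^N Q_\ell(\cv y[i]\,|\,\cv u[i]).
\end{equation*}
The transitions $\cv X\to\cv U_1$ and $\cv Y_\ell\to\cv U_{\ell+1}$ make up the \emph{recoding scheme}. They may be random and may differ from node to node. The capacity with batched codes is
\begin{equation*}
  C_L=\frac1N\max I(\cv X;\cv Y_L),
\end{equation*}
where the maximum is over recoding schemes and distributions of $\cv X$. A buffer constraint only restricts the recoding schemes, so our bounds hold for every buffer size.

\subsection{Relative Entropy}

We use two textbook properties of the relative entropy $D$, both immediate from the log-sum inequality~\cite{cover}. First, $D(p\|q)$ is jointly convex in $(p,q)$. Second, $D(pV\|qV)\le D(p\|q)$ for every channel $V$ (data processing). Mutual information is given by
\begin{equation}\label{eq:mi}
  I(X;Y)=\sum_x p_X(x)\,D(p_{Y|X=x}\,\|\,p_Y).
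\end{equation}

\section{Line Networks of Packet Erasure Channels}
\label{sec:erasure}

Suppose that each link $Q$ replaces a packet by the erasure symbol $0$ with probability $\varepsilon$, and otherwise delivers it. The input $0$ is always received as $0$. Every input word produces the all-erasure word with probability at least $\theta=\varepsilon^N$. Hence
\begin{equation}\label{eq:erasure}
  Q^{\otimes N}=\theta V_0+(1-\theta)V_1,
\end{equation}
where $V_0$ always outputs the all-erasure word and $V_1$ is a channel. Since $V_0$ carries no information, convexity shows that at most a fraction $1-\theta$ of the information about a batch survives the link.

This factor is attained by repetition, as in~\cite[Theorem~4]{ywdz}. Suppose that a batch fits into one packet. Let each node send that packet $N$ times if it has it, and send $0$ otherwise. The network becomes an erasure channel with success probability $(1-\varepsilon^N)^L$, which supports the rate
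\begin{equation}\label{eq:rep}
  \frac{(1-\varepsilon^N)^L}{N}\,M\ln|\mc A|.
\end{equation}

For other channels,~\eqref{eq:erasure} may be impossible with a $V_0$ that ignores its input. Consider the channel on $\{1,2,3\}$ given by
\begin{equation}\label{eq:triangle}
  Q(y|u)=\tfrac12\quad\text{for } y\ne u.
\end{equation}
It has $\varepsilon_Q=1/2$, but no output word can be reached from all input words. However, each term of~\eqref{eq:mi} compares only two distributions, so it is enough for $V_0$ to confuse those two.

\section{Converse for General Channels}

\subsection{Proof of the Scalability Theorem}
\label{sec:proof}

\begin{lemma}\label{lem:split}
  Let $V$ be a channel with $\varepsilon_V\ge\theta$, where $0<\theta<1$. For any two input distributions $p$ and $q$, there are channels $V_0$ and $V_1$ such that
  \begin{equation*}
    V=\theta V_0+(1-\theta)V_1\quad\text{and}\quad pV_0=qV_0.
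  \end{equation*}
\end{lemma}

\begin{proof}
  If $p=q$, take $V_0=V_1=V$. Otherwise, normalize the positive and negative parts of $p-q$ to write $p-q=\tau(a-b)$, where $a$ and $b$ are distributions with disjoint supports.

  For each pair of inputs $(u,u')$, fix an output $y(u,u')$ that has probability at least $\theta$ under both. On input $u$, the channel $V_0$ draws independent $A\sim a$ and $B\sim b$, and outputs
  \begin{equation*}
    y(u,B)\ \text{ if } a(u)>0,\qquad y(A,u)\ \text{ otherwise}.
  \end{equation*}
  Whether the input has distribution $a$ or $b$, the output is distributed as $y(A,B)$. Thus $aV_0=bV_0$, and so $pV_0=qV_0$.

  Every output $y$ that $V_0$ can produce from $u$ has $V(y|u)\ge\theta$. Thus $V\ge\theta V_0$ entrywise, and $V_1=(V-\theta V_0)/(1-\theta)$ is a channel.
\end{proof}

\begin{lemma}\label{lem:loss}
  Let $X\to U\to Y$ be a Markov chain whose channel $V$ from $U$ to $Y$ has $\varepsilon_V\ge\theta$, where $0<\theta<1$. Then
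  \begin{equation*}
    I(X;Y)\le(1-\theta)\,I(X;U).
  \end{equation*}
\end{lemma}

\begin{proof}
  For any $p$ and $q$, Lemma~\ref{lem:split}, convexity and data processing give
  \begin{align*}
    D(pV\|qV)&\le\theta D(pV_0\|qV_0)+(1-\theta)D(pV_1\|qV_1)\\
             &\le(1-\theta)D(p\|q).
  \end{align*}
  Take $p=p_{U|X=x}$ and $q=p_U$, and average over $x$ using~\eqref{eq:mi}.
\end{proof}

\begin{theorem}\label{thm:main}
  For a line network of length $L$ with finite alphabets that satisfies~\eqref{eq:hyp}, and for all $M$ and $N$,
  \begin{equation}\label{eq:main}
    C_L\le\frac{(1-\varepsilon^N)^L}{N}\min\{M\ln|\mc A|,\,N\ln|\Qin|\}.
  \end{equation}
  In particular, the three assertions of~\cite[Theorem~8]{yw} hold:
  \begin{enumerate}
    \item If $N=O(1)$, then $C_L=O((1-\varepsilon')^L)$ for some $\varepsilon'\in(0,1)$.
    \item If $M=O(1)$ and $N=\Theta(\ln L)$, then $C_L=O(1/\ln L)$.
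    \item If $M=\Omega(\ln L)$ and $N=\Omega(\ln L)$, then $C_L=O(1)$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Given two input words, choose a common output in each coordinate by~\eqref{eq:hyp}. The resulting word has probability at least $\varepsilon^N$ under both. So Lemma~\ref{lem:loss} applies to $Q_\ell^{\otimes N}$ with $\theta=\varepsilon^N$. Writing $\cv Y_0=\cv X$ and using data processing at node $v_{\ell-1}$, we get
  \begin{equation*}
    I(\cv X;\cv Y_\ell)\le(1-\theta)I(\cv X;\cv U_\ell)\le(1-\theta)I(\cv X;\cv Y_{\ell-1}).
  \end{equation*}
  Hence $I(\cv X;\cv Y_L)\le(1-\theta)^L I(\cv X;\cv U_1)$. Since $I(\cv X;\cv U_1)\le\min\{H(\cv X),H(\cv U_1)\}$, this proves~\eqref{eq:main}.

  If $N\le N_0$, then~\eqref{eq:main} gives $C_L\le(1-\varepsilon^{N_0})^L\ln|\Qin|$, which is 1). For all $M$ and $N$ it gives $C_L\le(M/N)\ln|\mc A|$ and $C_L\le\ln|\Qin|$, which imply 2) and 3).
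\end{proof}

\subsection{Explicit Bounds}
\label{sec:explicit}

The explicit bounds in~\cite{yw} involve $\Qout$ in place of $\Qin$. A standard fact about optimal input distributions~\cite[Section~4.5]{gallager} gives this form too. We include its proof.

\begin{proposition}\label{prop:out}
  Under the assumptions of Theorem~\ref{thm:main},
  \begin{equation}\label{eq:out}
    C_L\le\frac{(1-\varepsilon^N)^L}{N}\min\{M\ln|\mc A|,\,N\ln|\Qout|\}.
  \end{equation}
\end{proposition}

\begin{proof}
  Fix a recoding scheme, and let $W$ be the channel from $\cv X$ to $\cv Y_L$. Among the distributions of $\cv X$ that maximize $I(\cv X;\cv Y_L)$, let $p$ have the smallest support. We have shown that $I(\cv X;\cv Y_L)\le(1-\varepsilon^N)^LH(\cv X)$. It therefore suffices to show that this support has at most $|\Qout|^N$ points.

  If it had more, there would be a nonzero real vector $d$, vanishing outside the support, with $dW=0$. Summing over the outputs gives $\sum_{\cv x}d(\cv x)=0$. Along the segment of distributions $p+td$, the entropy $H(\cv Y_L)$ is constant and $H(\cv Y_L|\cv X)$ is affine in $t$. So $I(\cv X;\cv Y_L)$ is affine with an interior maximum at $t=0$, and hence constant. An endpoint of the segment is then a maximizer with smaller support, a contradiction.
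\end{proof}

Inequality~\eqref{eq:out} is the bound proved in~\cite[(6)]{yw} for packet erasure channels. By~\eqref{eq:rep}, it is an equality for those channels when a batch fits into one packet. The bound stated for general channels in~\cite[(11)]{yw} has the factor $(1-\varepsilon^{NK|\Qin|})^{L/K}$ in place of $(1-\varepsilon^N)^L$, where $K\ge N\log_2|\Qin|$ is a positive integer dividing $L$. It follows from~\eqref{eq:out}, because for every $K\ge1$,
\begin{equation*}
  (1-\varepsilon^N)^L\le(1-\varepsilon^{NK|\Qin|})^{L/K}.
\end{equation*}

\begin{remark}
  The derivation above also avoids a gap in the halving step of~\cite{yw}. Lemma~7 there asserts that, for any set of $m$ input words, some noise value of positive probability leaves at most $\lceil m/2\rceil$ output words. A noise value acts on each coordinate by a map from $\Qin$ to $\Qout$. For the channel~\eqref{eq:triangle}, these maps have no fixed point and so are not constant. Now take the words $111$, $122$, $213$ and $331$. Merging any three of them, or any two disjoint pairs, forces the map in some coordinate to be constant. At least three output words therefore remain, and the lemma fails as stated. By Theorem~\ref{thm:main} and Proposition~\ref{prop:out}, the bounds drawn from it in~\cite{yw} are nevertheless correct.
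\end{remark}

\section{Concluding Remarks}

For finite-alphabet links satisfying~\eqref{eq:hyp}, the erasure channel argument applies to every single link, once the bottleneck is allowed to depend on the two distributions being compared.

The same construction gives the full inequality of Cohen et al.~\cite{cohen}. Let
\begin{equation*}
  \theta=\min_{u,u'}\sum_y\min\{V(y|u),V(y|u')\},
\end{equation*}
so that $1-\theta$ is the Dobrushin coefficient of $V$. The cases $\theta=0$ and $\theta=1$ are trivial. Otherwise, in the proof of Lemma~\ref{lem:split}, replace $y(u,u')$ by a sample from the distribution $r_{u,u'}$ proportional to $\min\{V(\cdot|u),V(\cdot|u')\}$. Then $\theta r_{u,u'}$ lies below both rows of $V$, so $V\ge\theta V_0$ still holds, and $aV_0=bV_0$ as before. The proof of Lemma~\ref{lem:loss} now gives $D(pV\|qV)\le(1-\theta)D(p\|q)$. It does so for every $f$-divergence, since these are jointly convex and satisfy data processing.

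Our proof relies on batches being recoded separately. It does not address the question, raised in~\cite{yw}, of whether such bounds hold for arbitrary codes with limited buffers.

\end{document}
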